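\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\erfc}{erfc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bf Classification of covariance models built on a sum of geographical and environmental distances}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\centerline{\textbf{Summary}}
\begin{enumerate}
\item Guillot, Schilling, Porcu and Bevilacqua proved that $\exp[-(h+u)^\alpha]$, with $h$ a Euclidean distance and $u$ an environmental distance, is a covariance on $\R^d\times\R$ exactly when $\alpha\le1$.
\item We determine \emph{all} continuous functions of $h+u$ that are covariances on this domain, and do the same for any number of Euclidean distances in any dimensions. They are the scale mixtures of one explicit function. The classical theorems of Schoenberg and of Cambanis, Keener and Simons are the two extreme cases.
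\item For the geodesic distance, we determine all functions that are valid with any number of environmental variables. The answer does not depend on the dimension of the sphere. We also find the sharp exponent of the truncated power model on any product of spheres and Euclidean spaces.
\item For an arbitrary geographical distance $h$, the original model is valid at all scales if and only if $\alpha\le1$ and $h$ is negative definite. This proves the conjecture of Guillot et al.\ for the sphere and settles the case of cost distances.
\end{enumerate}

\section{Background}

To compare the effects of geography and ecology on genetic differentiation, \citet{BRC} used a covariance proportional to
\begin{equation}\label{eq:BRC}
C(h,u)=\exp[-(\alpha_Gh+\alpha_Eu)^{\alpha}],\qquad \alpha,\alpha_G,\alpha_E>0,
\end{equation}
known as the BRC model. Here $h$ is a geographical distance and $u$ an environmental one. \citet{GSPB} showed that \eqref{eq:BRC} is valid on $\R^d\times\R$ if and only if $\alpha\le1$. They conjectured the same range for the geodesic distance on a sphere, and regarded cost distances as beyond the reach of a general theorem.

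The ratio $\alpha_E/\alpha_G$ converts environmental differences into kilometres. It keeps this meaning in every model of the form
\begin{equation}\label{eq:general}
C(h,u)=\varphi(\alpha_Gh+\alpha_Eu),
\end{equation}
so it is natural to ask which functions $\varphi$ may be used.

In the Euclidean case this is an instance of the problem of describing the positive-definite functions of a norm; see \citet{Kol} for its history. The problem was solved for the Euclidean norm by \citet{S38b}, and for the norm $|x_1|+\dots+|x_k|$ by \citet{CKS}; see also \citet{BX} and \citet{G98}. The second result covers \eqref{eq:general} on a transect, $\R\times\R$. We know of no earlier solution on $\R^2\times\R$. \citet{Lonke} studies rotationally symmetric norms on $\R^d\times\R$, but asks which of them embed in $L_1$.

On a sphere times a group, \citet{BP} reduced validity to the positive-definiteness of an infinite sequence of coefficient functions, a result we shall use. Sufficient conditions are known for several models of type \eqref{eq:general}. They include \eqref{eq:BRC} with $\alpha\le1$ on the sphere \citep{PAF}, and truncated powers on trees \citep{TZ}. In the absence of environmental variables, a Euclidean model supported in $[0,\pi]$ remains valid on the sphere of the same dimension if this dimension is odd \citep{NM,Lu}. This can fail if it is even \citep{Ge,HZ}.

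After fixing the terminology, we give necessary and sufficient conditions for Euclidean, geodesic and general distances in turn. We then derive alternatives to the BRC model with exact parameter ranges. The theorems are proved in the Appendix.

\section{Validity for a sum of distances}

\subsection{Definitions}

A \emph{distance} on a set $X$ is a symmetric function $h:X\times X\to[0,\infty)$ that vanishes on the diagonal. No triangle inequality is required. We equip $\R^d$ with the Euclidean distance, and the unit sphere $\Sph^d\subset\R^{d+1}$ with the geodesic distance $\theta\in[0,\pi]$. All dimensions are at least $1$.

A symmetric kernel $K$ is \emph{positive-definite} if $\sum_{i,j}\lambda_i\lambda_jK(x_i,x_j)\ge0$ for all finite families of points and real weights. A distance $h$ is \emph{negative definite} if
\begin{equation}\label{eq:nd}
\sum_{i,j}\lambda_i\lambda_jh(x_i,x_j)\le0\qquad\text{whenever }\sum_i\lambda_i=0 .
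\end{equation}

A \emph{profile} is a continuous function $\varphi:[0,\infty)\to\R$. Given sets $X_j$ with distances $h_j$, we call $\varphi$ \emph{valid} on $X_1\times\dots\times X_k$ if $\varphi(h_1+\dots+h_k)$ is positive-definite. Distances on a product are thus always added, and validity on $\R\times\R$ differs from validity on $\R^2$. We call $\varphi$ \emph{valid at all scales} if $\varphi(a_1h_1+\dots+a_kh_k)$ is positive-definite for all $a_j>0$. This is what is needed when the $a_j$ are estimated without constraint. For Euclidean factors the two notions agree.

\subsection{A worked example: five sites and a least-cost distance}\label{sec:example}

Take two sites on one bank of a river and three on the other. Suppose that the only possible moves are crossings, each of unit cost. The least-cost distance $h$ is $1$ between banks and $2$ between distinct sites on the same bank.

The matrix with entries $h(x_i,x_j)^\alpha$ acts as multiplication by $-2^\alpha$ on weights that sum to zero on each bank. For the remaining contrast $(3,3,-2,-2,-2)$, its quadratic form equals $42\cdot2^\alpha-72$. By property (B) of the Appendix, the purely geographical model $\exp[-(\alpha_Gh)^\alpha]$ is therefore valid at all scales exactly when $\alpha\le\log_2(12/7)\approx0.78$.

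One might expect a small exponent to repair the BRC model too. It does not. Since $h$ itself violates \eqref{eq:nd}, Theorem~\ref{th:other} shows that no non-constant profile is valid at all scales once an environmental variable is added.

\section{The valid profiles}

\subsection{Euclidean distance}

Let $\Omega_D(s)=\Gamma(D/2)(2/s)^{D/2-1}J_{D/2-1}(s)$, so that $\Omega_D(\|x\|)$ is the characteristic function of the uniform law on the unit sphere of $\R^D$. For $k\ge2$ put
\begin{equation}\label{eq:omega}
\omega_{D,k}(s)=\frac{2\,\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}\int_0^1\Omega_D(s/v)\,(1-v^2)^{(k-3)/2}\,dv .
\end{equation}
Let $\M$ be the class of mixtures $\int_{[0,\infty)}\erfc(rs)\,\mu(dr)$, where $\mu$ is a finite positive measure and $\erfc(s)=2\pi^{-1/2}\int_s^\infty e^{-t^2}dt$.

\begin{theorem}\label{th:flat}
\textup{(a)} Let $k\ge2$ and $D=d_1+\dots+d_k$. A profile $\varphi$ is valid on $\R^{d_1}\times\dots\times\R^{d_k}$ if and only if
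\begin{equation}\label{eq:mix}
\varphi(s)=\int_{[0,\infty)}\omega_{D,k}(rs)\,\mu(dr)
\end{equation}
for a finite positive measure $\mu$. This measure is unique.

\textup{(b)} Fix $d$. A profile is valid on $\R^d\times\R^m$ for every $m$ if and only if it belongs to $\M$.
\end{theorem}

The domain of \citet{GSPB} is the case $k=2$, $D=d+1$. The theorem of \citet{CKS} is the case $D=k$. That of \citet{S38b} corresponds to $k=1$, with $\omega_{D,1}=\Omega_D$.

The valid profiles depend only on the number of distances and on the total dimension. For instance, a plane with two environmental variables, $\R^2\times\R^2$, admits exactly the same models as a transect with three, $\R\times\R^3$. The reason is that the spectral density at any frequency $(\xi_1,\dots,\xi_k)$ is an average of its values at frequencies with $\|\xi_1\|=\dots=\|\xi_k\|$.

Membership of $\M$ can be tested by differentiation. A profile lies in $\M$ if and only if it is non-negative, smooth on $(0,\infty)$, and $t\mapsto-\varphi'(\sqrt t)$ is completely monotone there.

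\subsection{Geodesic distance}

On a sphere, antipodal points impose a further constraint. It is expressed through the two functions
\[
\varphi_+(s)=\varphi(s)+\varphi(s+\pi),\qquad \varphi_-(s)=\varphi(s)-\varphi(s+\pi).
\]

\begin{theorem}\label{th:sphere}
\textup{(a)} Fix $d$. A profile $\varphi$ is valid on $\Sph^d\times\R^m$ for every $m$ if and only if $\varphi_+$ and $\varphi_-$ both belong to $\M$.

\textup{(b)} Fix $m$ and an odd $d$. If $\varphi_+$ and $\varphi_-$ are valid on $\R^d\times\R^m$, then $\varphi$ is valid on $\Sph^d\times\R^m$.

\textup{(c)} For $m=1$ and every even $d$, the implication in \textup{(b)} is false.
\end{theorem}

By (a), a model that is valid on the circle with any number of environmental variables is valid on every sphere. Part (b) is an analogue of the transfer theorem of \citet{NM}, with environmental variables and without a condition on the support. It can be applied to the globe through $\Sph^2\subset\Sph^3$. Part (c) is deduced from the counterexample in the preprint of \citet{Ge}, which is used nowhere else.

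\subsection{Cost distances and other distances}

\begin{theorem}\label{th:other}
Let $h$ be a distance on a set $X$, not identically zero, and let $m\ge1$.

\textup{(a)} If some non-constant profile is valid at all scales on $X\times\R^m$, then $h$ is negative definite. Conversely, if $h$ is negative definite, every completely monotone profile is valid at all scales.

\textup{(b)} Let $\varphi\in C^1[0,\infty)$ satisfy $\varphi'(0)=0$ and $\varphi'<0$ on $(0,\infty)$. Then \eqref{eq:general} is not positive-definite on $X\times\R^m$ for any $\alpha_G,\alpha_E>0$.

In particular, the BRC model is valid at all scales if and only if $\alpha\le1$ and $h$ is negative definite.
\end{theorem}

The converse in (a) is a standard consequence of \citet{S38a}. The contribution here is the necessity of the two conditions.

The geodesic distance is negative definite, since $\theta(x,x')=\pi\,\E[(1_H(x)-1_H(x'))^2]$ for a uniformly chosen hemisphere $H$. Hence, for each fixed pair $\alpha_G,\alpha_E$, the BRC model is valid on $\Sph^d\times\R$ if and only if $\alpha\le1$. This is the conjecture of \citet{GSPB}.

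Resistance distances are also negative definite \citep{AMR}, while least-cost distances need not be (Section~\ref{sec:example}). If $h$ is known numerically at $n$ sites, \eqref{eq:nd} holds exactly when the matrix
\[
\big[h(x_i,x_n)+h(x_j,x_n)-h(x_i,x_j)\big]_{1\le i,j<n}
\]
has no negative eigenvalue. One computation thus decides validity on $X\times\R^m$ at all scales. If the model is only to be used with one fixed environmental value per site, the test is still sufficient.

\section{Alternatives to the BRC model}

\subsection{Compactly supported models}

Compact support gives sparse covariance matrices, which is useful for large data-sets.

\begin{theorem}\label{th:askey}
Let $k\ge2$, let each $X_j$ be $\R^{d_j}$ or $\Sph^{d_j}$, and put $D=d_1+\dots+d_k$. For $\nu>0$, the profile $(1-s)_+^\nu$ is valid at all scales on $X_1\times\dots\times X_k$ if and only if
\[
\nu\ge\frac{D+3k}{2}-1 .
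\]
\end{theorem}

For a product of lines this is the known bound $2k-1$ \citep{BX,Z00}. On the plane or the globe with one environmental variable, the bound is $7/2$. It should be compared with the bound $2$ for the Euclidean distance in $\R^3$.

\subsection{Differences of exponentials}

Let $A>0$ and $B\ge0$. The identity
\[
e^{-zs}=\frac{z}{2\sqrt\pi}\int_0^\infty e^{-ts^2}\,t^{-3/2}e^{-z^2/(4t)}\,dt
\]
and uniqueness of Laplace transforms show that $Ae^{-s}-Be^{-2s}\in\M$ if and only if $Ae^{-1/(4t)}\ge4Be^{-1/t}$ for all $t>0$. This means $A\ge4B$. Theorems~\ref{th:flat}(b) and~\ref{th:sphere}(a) then give the last entry of Table~\ref{tab}. Since $2\varphi=\varphi_++\varphi_-$, the spherical class is contained in $\M$. The example shows that the inclusion is strict, and that the spherical class contains profiles that are not completely monotone.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
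\hline\hline
Model & Profile $\varphi(s)$ & Exact range\\
\hline
BRC & $\exp(-s^\alpha)$ & $\alpha\in(0,1]$ on $X\times\R^m$ if $h$ is negative definite;\\
 & & empty otherwise\\
Cauchy & $(1+s^\alpha)^{-\beta}$, $\beta>0$ & as for BRC\\
Truncated power & $(1-s)_+^\nu$ & $\nu\ge(d+m+4)/2$ on $\R^d\times\R^m$ and $\Sph^d\times\R^m$\\
\hline
Two exponentials & $e^{-s}-\beta e^{-2s}$, $\beta\ge0$ & $\beta\le1/4$ on $\R^d\times\R^m$\\
 & & $\beta\le1/(4+4e^{-\pi})$ on $\Sph^d\times\R^m$\\
\hline
\end{tabular}
\caption{Models $\varphi(h+u)$. The first three ranges are for validity at all scales with $m$ fixed. The last is for validity at unit scale for every $m$.}\label{tab}
\end{table}

\section{Conclusion}

For Euclidean distances, the covariance models that depend on a sum of distances are now completely described, and each is specified by a single measure on the half-line. For the BRC model, validity at all scales is settled for every geographical distance. Users of cost distances should test \eqref{eq:nd}, because lowering the exponent cannot make up for its failure. On the sphere, the description is complete when the number of environmental variables is unrestricted. When that number is fixed, we have obtained a sufficient condition and sharp ranges for particular families, but no representation comparable to \eqref{eq:mix}.

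\appendix
\section{Appendix: proofs}

We use the following properties.

\begin{description}
\item[(A)] Positive-definite kernels are closed under products, positive mixtures and pointwise limits. A profile valid on $\R$ satisfies $|\varphi|\le\varphi(0)$. If $\varphi$ is valid on $X\times\R^m$, then for all points $x_i\in X$ and real weights $\lambda_i$ the profile
\[
u\mapsto\sum_{i,j}\lambda_i\lambda_j\,\varphi(h(x_i,x_j)+u)
\]
is valid on $\R^m$. This follows by using product weights on a product set.

\item[(B)] A distance $h$ is negative definite if and only if $e^{-ah}$ is positive-definite for all $a>0$ \citep{S38a}. Euclidean distances are negative definite. A profile is valid on every $\R^m$ if and only if $\varphi(\sqrt t)$ is completely monotone \citep{S38b}. The completely monotone functions on $(0,\infty)$ are the Laplace transforms of positive measures on $[0,\infty)$, and they are closed under finite pointwise limits \citep[Chapter~1]{SSV}.

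\item[(C)] A continuous integrable even function on $\R^D$ is positive-definite if and only if its Fourier transform is non-negative. The transform is then integrable. For $z>0$, the transform of $e^{-z\|x\|}$ on $\R^d$ is $\kappa_d\,z\,(z^2+\|\xi\|^2)^{-(d+1)/2}$, with a constant $\kappa_d>0$.

\item[(D)] Let $W$ have the Dirichlet law with parameters $p_1,\dots,p_k>0$, and let $p=\sum p_j$. For $A_j>0$,
\[
\prod_jA_j^{-p_j}=\E\Big[\Big(\sum_jW_jA_j\Big)^{-p}\Big].
\]
This is Feynman's parameter formula, a classical Dirichlet average \citep{Carlson}.

\item[(E)] Let $V$ be uniform on the unit sphere of $\R^k$ and let $s_j\ge0$. Then $\sum_js_j^2/V_j^2$ has the same law as $(\sum_js_j)^2/V_1^2$ \citep{CKS}.

Indeed, for independent standard normal $Z_j$ we have $\E\exp[-ts^2/(2Z_j^2)]=e^{-s\sqrt t}$, so the statement holds with $Z$ in place of $V$. Write $Z=\|Z\|V$ with independent factors and take logarithms. The term $\log\|Z\|$ can be cancelled, because its characteristic function $2^{it/2}\Gamma((k+it)/2)/\Gamma(k/2)$ has no zeros.

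\item[(F)] Call a profile \emph{damped} if it is $O(e^{-\varepsilon s})$ for some $\varepsilon>0$. On damped profiles, consider functionals $L\varphi=\int_0^\infty\varphi(s)K(s)\,ds$ with $K$ measurable and bounded in modulus by a polynomial. The \emph{symbol} of $L$ is its value at $\varphi(s)=e^{-zs}$, as a function of $z>0$. By uniqueness of Laplace transforms, two such functionals with the same symbol are equal.
\end{description}

\subsection{Euclidean distance}

Write $x=(x_1,\dots,x_k)$ with $x_j\in\R^{d_j}$, and set
\[
\rho(x)=\sum_j\|x_j\|,\qquad p_j=\frac{d_j+1}2,\qquad p=\sum_jp_j=\frac{D+k}2 .
\]
For damped $\varphi$ let $\widehat\varphi(\xi)=\int\varphi(\rho(x))\cos\langle x,\xi\rangle\,dx$. This depends only on the norms $\|\xi_j\|$. Let $F_\varphi(r)$ be its value when all these norms equal $r$.

The image of Lebesgue measure under $\rho$ is a multiple of $s^{D-1}ds$. Hence $\widehat\varphi(\xi)$, and any average of it over $\xi$, is a functional of the type in (F). By (C), with $\kappa=\prod_j\kappa_{d_j}$,
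\begin{equation}\label{eq:symbol}
F_\varphi(r)\quad\text{has symbol}\quad\kappa\,z^k(z^2+r^2)^{-p}.
\end{equation}

\begin{lemma}\label{lem:diag}
Let $\varphi$ be damped and let $W$ be Dirichlet with parameters $p_1,\dots,p_k$. Then
\begin{equation}\label{eq:diag}
\widehat\varphi(\xi)=\E\,F_\varphi\Big(\sqrt{\textstyle\sum_jW_j\|\xi_j\|^2}\Big).
\end{equation}
In particular, $\varphi$ is valid on $\R^{d_1}\times\dots\times\R^{d_k}$ if and only if $F_\varphi\ge0$.
\end{lemma}

\begin{proof}
The left side has symbol $\kappa z^k\prod_j(z^2+\|\xi_j\|^2)^{-p_j}$. So does the right side, by \eqref{eq:symbol} and (D) with $A_j=z^2+\|\xi_j\|^2$. Now apply (F) and (C).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flat}(a)]
Write $\omega=\omega_{D,k}$. Equation~\eqref{eq:omega} says that $\omega(s)=\E\,\Omega_D(s/|V_1|)$. By (E),
\begin{equation}\label{eq:omegaV}
\omega(r\rho(x))=\E\,\Omega_D\Big(r\sqrt{\textstyle\sum_j\|x_j\|^2/V_j^2}\Big).
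\end{equation}
For fixed $V$ the integrand is a characteristic function of $x$. Every mixture \eqref{eq:mix} is therefore valid.

Conversely, let $\varphi$ be valid, and suppose first that it is damped. Then $F_\varphi\ge0$ and $\widehat\varphi$ is integrable. Insert \eqref{eq:diag} in the Fourier inversion formula and substitute $\eta_j=\sqrt{W_j}\,\xi_j$. This gives
\[
\varphi(\rho(x))=(2\pi)^{-D}\,\E\Big[\prod_jW_j^{-d_j/2}\int_{\R^D}F_\varphi(\|\eta\|)\exp\Big(i\sum_j\frac{\langle x_j,\eta_j\rangle}{\sqrt{W_j}}\Big)d\eta\Big].
\]
Tonelli's theorem at $x=0$ justifies the interchange and shows that $r^{D-1}F_\varphi(r)$ is integrable. The density of $W$ multiplied by $\prod w_j^{-d_j/2}$ is proportional to $\prod w_j^{-1/2}$, and hence to the density of $(V_1^2,\dots,V_k^2)$. Polar coordinates in $\eta$ and \eqref{eq:omegaV} now give \eqref{eq:mix}, with $\mu(dr)$ a positive multiple of $r^{D-1}F_\varphi(r)\,dr$.

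For a general valid $\varphi$, the profile $e^{-s/n}\varphi(s)$ is valid and damped, by (A) and (B). It is thus represented by a measure $\mu_n$ of mass $\varphi(0)$. A subsequence converges vaguely on $[0,\infty)$ to a finite measure $\mu$. As $D\ge2$, the function $\Omega_D$ vanishes at infinity, and so does $\omega$ by dominated convergence. Hence \eqref{eq:mix} holds for $s>0$, and by continuity for $s=0$.

For uniqueness, normalise $\mu$ to be the law of a variable $R$. Let $U$ be uniform on the unit sphere of $\R^D$, with $R,U,V$ independent. Then $\varphi(s)=\E\cos(sRU_1/V_1)$, so $\varphi$ determines the law of $R|U_1|/|V_1|$, and in particular $\mu(\{0\})$. The characteristic functions of $\log|U_1|$ and $\log|V_1|$ are ratios of gamma functions without zeros. The law of $\log R$ on $\{R>0\}$ is therefore determined as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:flat}(b)]
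We first check the test for membership of $\M$. Members of $\M$ pass it, by differentiation under the integral. If $\varphi$ passes it, (B) gives $-\varphi'(s)=\int e^{-r^2s^2}\sigma(dr)$ for a positive measure $\sigma$, which has no atom at $0$ since $\varphi\ge0$. Integration yields
\[
\varphi(s)=\varphi(\infty)+\int_{(0,\infty)}\erfc(rs)\,\frac{\sqrt\pi}{2r}\,\sigma(dr).
\]
Letting $s\to0$ shows that the mixing measure is finite, so $\varphi\in\M$.

The formula of \citet{Craig} states that $\erfc(s)=\E\exp(-s^2/V_1^2)$ for $s\ge0$, with $V$ uniform on the circle. By (E),
\[
\erfc(h+u)=\E\exp(-h^2/V_1^2-u^2/V_2^2),
\]
an identity also found by \citet{Behnad}. The right side is a mixture of Gaussian covariances. Every member of $\M$ is thus valid on every $\R^d\times\R^m$.

Conversely, let $\varphi$ be valid on $\R^d\times\R^m$ for every $m$. By (B) it is non-negative, non-increasing and smooth on $(0,\infty)$. Apply (A) to two points at distance $\delta$, with weights $1$ and $-1$. By (B), the function $[\varphi(\sqrt t)-\varphi(\sqrt t+\delta)]/\delta$ is completely monotone. So is its limit $-\varphi'(\sqrt t)$ as $\delta\to0$.
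\end{proof}

\subsection{Geodesic distance}

Let $R_{n,d}$ be the Gegenbauer polynomial of degree $n$ for $\Sph^d$, normalised by $R_{n,d}(1)=1$. It has the parity of $n$, and $R_{n,1}(\cos\theta)=\cos n\theta$. Put
\[
w_{n,d}(\theta)=R_{n,d}(\cos\theta)\sin^{d-1}\theta,\qquad c_{n,d}(z)=\int_0^\pi e^{-z\theta}w_{n,d}(\theta)\,d\theta .
\]

\citet[Theorem~3.3]{BP} show that a continuous function of $(\theta,e-e')$ is positive-definite on $\Sph^d\times\R^m$ if and only if it equals $\sum_nb_n(e-e')R_{n,d}(\cos\theta)$, where the $b_n$ are continuous and positive-definite and $\sum_n b_n(0)<\infty$. The summability is automatic, because a continuous function with non-negative Gegenbauer coefficients has summable coefficients \citep{S42}. By (C), a damped profile is therefore valid on $\Sph^d\times\R^m$ if and only if
\begin{equation}\label{eq:B}
B_{n,\xi}\varphi:=\int_{\R^m}\int_0^\pi\varphi(\theta+\|e\|)\,w_{n,d}(\theta)\cos\langle e,\xi\rangle\,d\theta\,de\ \ge0
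\end{equation}
for all $n\ge0$ and $\xi\in\R^m$. This functional is of the type in (F), with symbol
\begin{equation}\label{eq:Bsymbol}
\kappa_m\,z\,c_{n,d}(z)\,(z^2+\|\xi\|^2)^{-(m+1)/2}.
\end{equation}
The integrals $c_{n,d}$ are classical. We derive the form we need.

\begin{lemma}\label{lem:rec}
For all $d\ge1$ and $n\ge0$,
\begin{equation}\label{eq:rec}
\big(z^2+(n+d+1)^2\big)\,c_{n,d+2}(z)=d(d+1)\,c_{n,d}(z).
\end{equation}
For odd $d$,
\begin{equation}\label{eq:odd}
c_{n,d}(z)=(d-1)!\;z\,\big(1-(-1)^ne^{-\pi z}\big)\prod_{j=0}^{(d-1)/2}\big(z^2+(n+2j)^2\big)^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w=w_{n,d+2}$. Differentiation gives
\[
w''+(n+d+1)^2w=Q(\cos\theta)\sin^{d-1}\theta,
\]
where $Q$ is a polynomial with the parity of $n$ and $Q(1)=d(d+1)$. The function $w$ is a trigonometric polynomial of degree $n+d+1$, and its top frequency cancels on the left. Thus $\deg Q\le n+1$, and $\deg Q\le n$ by parity.

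Both $w$ and $w'$ vanish at $0$ and $\pi$, and $w$ is orthogonal on $[0,\pi]$ to $\cos j\theta$ for $j<n$. Two integrations by parts show that the left side has the same orthogonality. Hence $Q=d(d+1)R_{n,d}$. Integrating against $e^{-z\theta}$ gives \eqref{eq:rec}. Formula \eqref{eq:odd} is elementary for $d=1$ and follows by induction for odd $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sphere}]
We begin with (b). The profile $\varphi=(\varphi_++\varphi_-)/2$ is bounded, so $\psi(s)=e^{-\varepsilon s}\varphi(s)$ is damped. With $q=e^{-\varepsilon\pi}$,
\[
\psi_\pm(s)=e^{-\varepsilon s}\Big[\frac{1\pm q}2\,\varphi_+(s)+\frac{1\mp q}2\,\varphi_-(s)\Big].
\]
Both profiles are valid on $\R^d\times\R^m$, so $F_{\psi_\pm}\ge0$ on that domain.

Insert \eqref{eq:odd} in \eqref{eq:Bsymbol}. The exponents of the quadratic factors in the denominator add up to $(d+1)/2+(m+1)/2$. This is the value of $p$ for $\R^d\times\R^m$. By (D), the symbol of $B_{n,\xi}$ is a positive multiple of
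\[
\big(1-(-1)^ne^{-\pi z}\big)\,\E\big[z^2(z^2+T^2)^{-p}\big],
\]
where $T^2$ is a Dirichlet average of the numbers $(n+2j)^2$ and $\|\xi\|^2$. The law of $T\ge0$ does not depend on $z$. Shifting the profile by $\pi$ multiplies a symbol by $e^{-\pi z}$. By \eqref{eq:symbol} and (F), $B_{n,\xi}\psi$ is therefore a positive multiple of $\E F_{\psi_-}(T)$ for even $n$, and of $\E F_{\psi_+}(T)$ for odd $n$. So $\psi$ satisfies \eqref{eq:B}. Letting $\varepsilon\to0$ proves (b).

For (a), suppose that $\varphi_\pm\in\M$ and choose an odd $d'\ge d$. By Theorem~\ref{th:flat}(b) and the part just proved, $\varphi$ is valid on $\Sph^{d'}\times\R^m$. It is then valid on $\Sph^d\times\R^m$ by restriction.

Conversely, let $\varphi$ be valid on $\Sph^d\times\R^m$ for all $m$. By (B) it is non-negative, non-increasing and smooth on $(0,\infty)$. In particular $\varphi_\pm\ge0$. On a great circle, take the points at angles $0,\delta,\pi,\pi+\delta$, where $0<\delta<\pi$. Give them the weights $1,-1,\tau,-\tau$, where $\tau=\pm1$. By (A), the profile
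\[
u\mapsto\varphi(u)-\varphi(u+\delta)+\tau\big[\varphi(u+\pi)-\varphi(u+\pi-\delta)\big]
\]
is valid on every $\R^m$. Divide by $\delta$ and let $\delta\to0$. By (B), the function $-\varphi'(\sqrt t)+\tau\varphi'(\sqrt t+\pi)$ is completely monotone for both signs. Hence $\varphi_\pm\in\M$.

For (c), let $d$ be even. \citet[Theorem~1.6]{Ge} gives a profile $g$ that is valid on $\R^{d+2}$, vanishes on $[\pi,\infty)$, and satisfies $\int_0^\pi g\,w_{2,d+2}\,d\theta<0$. Put $\varphi(s)=\int_s^\infty g(t)\,dt$, so that $\varphi_\pm=\varphi$. A functional of $\varphi$ of the type in (F) is a functional of $g$ of the same type, with its symbol divided by $z$.

On $\R^d\times\R$, the functional $g\mapsto F_\varphi(r)$ thus has symbol $\kappa z(z^2+r^2)^{-(d+3)/2}$. By (C) and (F), it is a positive multiple of the Fourier transform of $g(\|x\|)$ on $\R^{d+2}$. Lemma~\ref{lem:diag} shows that $\varphi$ is valid on $\R^d\times\R$. Now take $n=2$ and $\xi=d+3$. By \eqref{eq:Bsymbol} and \eqref{eq:rec}, the symbol of $g\mapsto B_{n,\xi}\varphi$ is a positive multiple of $c_{2,d+2}(z)$. Hence $B_{n,\xi}\varphi<0$, and $\varphi$ is not valid on $\Sph^d\times\R$.
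\end{proof}

\subsection{Other distances}

\begin{proof}[Proof of Theorem~\ref{th:other}]
(a) Let $\varphi$ be non-constant and valid at all scales. Take points $x_i$ and weights with $\sum\lambda_i=0$, and write $h_{ij}=h(x_i,x_j)$. For $a>0$, (A) shows that
\[
t\mapsto e^{-|t|}\sum_{i,j}\lambda_i\lambda_j\,\varphi(ah_{ij}+|t|)
\]
is positive-definite and integrable on $\R$. Its integral is non-negative by (C). That is,
\[
\sum_{i,j}\lambda_i\lambda_j\,G(ah_{ij})\ge0,\qquad\text{where}\quad G(s)=e^s\int_s^\infty\varphi(t)e^{-t}\,dt .
\]
The function $G$ is continuously differentiable. Since $\varphi\le\varphi(0)$ and $\varphi$ is not constant,
\[
G'(0)=\int_0^\infty[\varphi(t)-\varphi(0)]\,e^{-t}\,dt<0 .
\]
Subtract $\sum\lambda_i\lambda_jG(0)=0$, divide by $a$ and let $a\to0$. We obtain $G'(0)\sum\lambda_i\lambda_jh_{ij}\ge0$, which is \eqref{eq:nd}.

Conversely, if $h$ is negative definite then so is $\alpha_Gh+\alpha_Eu$. A completely monotone profile is a mixture of exponentials, so (B) applies.

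(b) Suppose that \eqref{eq:general} is positive-definite, and choose two points with $\delta=\alpha_Gh(x,x')>0$. By (A), the profile $\varphi(u)-\varphi(u+\delta)$ is valid on $\R$, so it is largest at $u=0$. But its derivative there is $-\varphi'(\delta)>0$, a contradiction.

Finally, $\exp(-s^\alpha)$ and $(1+s^\alpha)^{-\beta}$ are completely monotone for $\alpha\le1$, and satisfy the hypothesis of (b) for $\alpha>1$.
\end{proof}

\subsection{Truncated powers}

\begin{lemma}\label{lem:one}
For every $c>0$, the profile $(c-s)_+^{(d+1)/2}$ is valid on $\R^d$ and on $\Sph^d$.
\end{lemma}

\begin{proof}
On $\R^d$ this is the theorem of \citet{Askey} and \citet{Golubov}. On $\Sph^d$ with $d\ge2$ and $c\le\pi$, it is a theorem of \citet{Lu}. On $\Sph^1$ with $c\le\pi$, the kernel $(c-\theta)_+$ is the inner product of the indicators of two arcs of length $c$.

There remains the sphere with $c>\pi$. Put $y=\cos\theta$ and $A=c-\pi/2>\pi/2$, so that $c-\theta=A+\arcsin y$. Powers of $y$ are positive-definite, so it is enough to show that $(A+\arcsin y)^{(d+1)/2}$ has non-negative Taylor coefficients. The series then converges on $[-1,1]$ by Abel's theorem. We have $\arcsin y=\sum_{n\text{ odd}}a_ny^n$ with $a_n>0$ and $\sum a_n=\pi/2$. By taking products, it suffices to treat
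\[
f(y)=(A+\arcsin y)^{3/2}=\sum_nf_ny^n,\qquad|y|<1 .
\]
This function satisfies $(1-y^2)f''-yf'=g$, where $g(y)=\frac34(A+\arcsin y)^{-1/2}=\sum g_ny^n$. Therefore
\[
(n+1)(n+2)f_{n+2}=n^2f_n+g_n .
\]
The binomial series for $g(-y)$ shows that $(-1)^ng_n\ge0$. By induction, $f_n\ge0$ for even $n$.

For odd $n$ we have $(n+1)(n+2)a_{n+2}=n^2a_n$, so $f_n/a_n$ is non-increasing along odd $n$. Also $\sum na_ny^{n-1}=(1-y^2)^{-1/2}$. If some odd coefficient $f_n$ were negative, $\sum_{n\text{ odd}}nf_ny^{n-1}$ would thus tend to $-\infty$ as $y\uparrow1$. This is impossible, because the sum equals $[f'(y)+f'(-y)]/2>0$.
\end{proof}

The use of Laplace transforms in the next proof follows a line that goes back to \citet{Askey} and \citet{FI}.

\begin{proof}[Proof of Theorem~\ref{th:askey}]
Let $\nu_*=p+k-1=(D+3k)/2-1$. For $\gamma>-1$ and $s\ge0$,
\begin{equation}\label{eq:LT}
\int_0^\infty e^{-zc}\,\frac{(c-s)_+^\gamma}{\Gamma(\gamma+1)}\,dc=z^{-\gamma-1}e^{-zs}.
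\end{equation}
Hence, as a function of $c$, $(c-\sum_ja_jh_j)_+^{\nu_*}$ is a positive constant times the convolution of the $k$ functions $(c-a_jh_j)_+^{p_j}$. By Lemma~\ref{lem:one} and (A), it is a positive-definite kernel for every $c>0$. A further convolution with $c_+^{\nu-\nu_*-1}$ gives every $\nu>\nu_*$.

Conversely, suppose that $(1-s)_+^\nu$ is valid at all scales. If $\exp_o$ is the exponential map of $\Sph^d$ at a point $o$, then
\[
a\,\theta\big(\exp_o(x/a),\exp_o(x'/a)\big)\to\|x-x'\|\qquad(a\to\infty).
\]
We may therefore replace each sphere by the Euclidean space of the same dimension. Then $\varphi_c(s)=(c-s)_+^\nu$ is valid for all $c>0$, and $c\mapsto F_{\varphi_c}(1)$ is non-negative and polynomially bounded. By \eqref{eq:LT} and \eqref{eq:symbol}, its Laplace transform is
\[
L(z)=\kappa\,\Gamma(\nu+1)\,z^{k-\nu-1}(z^2+1)^{-p}.
\]
This holds for $z>0$, and for $\operatorname{Re}z>0$ by analytic continuation. Non-negativity gives $|L(\varepsilon+i)|\le L(\varepsilon)$. As $\varepsilon\downarrow0$, the left side has exact order $\varepsilon^{-p}$ and the right side has exact order $\varepsilon^{k-\nu-1}$. Hence $\nu+1-k\ge p$, that is, $\nu\ge\nu_*$.
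\end{proof}

\end{document}
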